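# The Resolution of Deterministic Experiments in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin and Singh showed that an experimenter who may design arbitrary transition dynamics can identify an optimal agent's reward to any accuracy. Their algorithm offers the agent lotteries, whereas their simulations use deterministic mazes. We ask how much of the guarantee survives without lotteries. We consider state rewards normalized to $[0,1]$ on $d\ge3$ states, an exactly optimal agent with a fixed and known discount factor $\gamma$, and any number of deterministic environments on those states. Writing $H=1/(1-\gamma)$, we prove that every algorithm has worst-case error at least of order $1/(H^3\ln^2(4H))$, however large $d$ is. We then determine the best worst-case error, up to a squared logarithm, in three regimes. It is $H^{-3}$ when $d\ge200H\ln H$, it is $1/H$ when $d\le H\le d^2/(C\ln^4d)$ for a constant $C$, and it is $1/d$ when $H\ge10d^2$. A more patient agent is therefore alternately easier and harder to identify. The upper bounds hold for every non-constant reward and use two actions, but do not economize on experiments. Finally, in mazes where the agent may stay in place, no nontrivial worst-case guarantee is possible.

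## 1. Introduction

Inverse reinforcement learning (IRL) seeks the reward function behind an agent's optimal behavior [12]. One environment rarely determines that reward, so Amin and Singh [2] let the learner design several. They showed that an *omnipotent* experimenter, who may choose any dynamics on $d$ states, recovers the normalized reward to accuracy $\epsilon$ in $O(\log(d/\epsilon))$ experiments. For an experimenter with a restricted universe of environments, they showed how to choose nearly optimally within it. This leaves open how accurately a given universe determines the reward at all.

The question matters for their own examples. Their algorithm obtains numerical information from lotteries with finely tuned probabilities, but a psychologist who rearranges the walls of a maze has no lotteries. Amin and Singh suggest that detours can play the same role: lengthen the route to a large prize until the agent settles for a small one. We determine how far this idea goes, allowing the experimenter every deterministic environment. We call the best achievable worst-case error the *resolution*. Throughout, the agent is exactly optimal, its reward depends on the state alone, and its horizon $H=1/(1-\gamma)$ is fixed and known.

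Our first contribution is an impossibility result. For every discount factor there are two rewards, at a distance that does not shrink with $d$, that have the same optimal policies in every deterministic environment. For instance, when $\gamma=1/2$, all rewards $(1,r,0,\dots,0)$ with $2/3<r<3/4$ produce the same behavior. The identification theorem of [2] therefore does not extend to deterministic dynamics, whatever the number of states, actions or experiments.

Our second contribution is a set of upper bounds that match the lower bounds up to a squared logarithm in three regimes. When $H=d^\alpha$ and $d\to\infty$, they give the following sawtooth.

| Horizon | Resolution, up to logarithms | Exponent of $1/d$ |
|---|---|---|
| $0<\alpha<1$ | $H^{-3}$ | $3\alpha$ |
| $1\le\alpha<2$ | $H^{-1}$ | $\alpha$ |
| $\alpha>2$ | $d^{-1}$ | $1$ |

The exponent climbs to 3, falls to 1, climbs to 2, and falls to 1 again. In each regime, rewards with only two nonzero entries are the hardest, up to logarithms.

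Our third contribution locates the obstruction. When $H\ge32$ and $d\ge200H\ln H$, a reward that is not nearly constant on a majority of the states can be identified with error exponentially small in $d/H$. We also observe that the mazes of [2] are much weaker than general deterministic environments.

**Most Closely Related Work.** Amin, Jiang and Singh [1] identify a reward to any accuracy in a deterministic environment, but their experimenter adds real-valued task rewards of its choosing. Their lower bound counts mistakes on adversarially chosen tasks. Kleine Büning, George and Dimitrakakis [9] prove that environments which pin down the reward exist when the dynamics can be chosen freely, and [10] develops practical environment design. Skalse et al. [14] classify the transformations of the reward that leave various kinds of data unchanged. For entropy-regularized agents, two suitable environments identify the reward [4, 13], and Villin et al. [15] give sample complexity bounds for selecting the dynamics. There the action probabilities themselves carry numerical information. We know of no earlier quantitative bounds on the resolution of deterministic environments for an optimal agent.

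In economics, time is a classical substitute for chance [11]. Kettering and Kochov [8] show that a sufficiently patient agent's preferences over *all* deterministic streams determine its utility cardinally, even when the set of outcomes is discrete. Our lower bounds show that this fails for the streams that deterministic environments generate, because such a stream can revisit a state only periodically.

Our upper bounds borrow three techniques. Greedy cancellation of discounted sums is familiar from repeated games [7]. Erdős and Sárközy [6] used sunflowers to find disjoint sets with equal sums. Choosing signs by rounding a vertex of a polytope is a standard linear-dependence argument; see [3].

## 2. Setting and Preliminaries

We use the model of [2]. The state space is $S=\{1,\dots,d\}$ with $d\ge3$, and the reward is a vector $R\in\mathbb R^d$. The discount factor $\gamma\in(0,1)$ is known and is the same in every experiment. With $H=1/(1-\gamma)$, we will often use

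$$\frac1H\le\ln\frac1\gamma\le\frac1{H-1},\qquad 1-\gamma^k\le\frac kH\quad(k=0,1,2,\dots).$$

In each experiment the learner chooses an environment $E$ on $S$, with any finite set of actions. It then observes a policy from $\mathrm{OPT}(E,R)$, the set of stationary deterministic policies that are optimal from every state.

An environment is **deterministic** if all its transition probabilities are 0 or 1. We then write $\mathrm{next}(s)$ for the set of states to which the actions lead from $s$. A policy induces a map $f:S\to S$ with $f(s)\in\mathrm{next}(s)$, and its value is $V(s)=\sum_{i\ge0}\gamma^iR(f^i(s))$. The usual optimality criterion takes the following form.

**Theorem 1 (Ng and Russell [12], deterministic case).** *A policy with map $f$ and value $V$ is optimal if and only if $V(f(s))\ge V(u)$ for all $s\in S$ and $u\in\mathrm{next}(s)$.*

Translating a reward or scaling it by a positive number does not change behavior. The *canonical form* $[R]$ of a non-constant reward is the version with minimum 0 and maximum 1. A constant reward has canonical form $\vec0$. An algorithm **$\epsilon$-identifies** the reward if its output $\hat R$ satisfies $\|[R]-[\hat R]\|_\infty\le\epsilon$ for every non-constant $R$, however the agent breaks ties.

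## 3. On Resolution

Amin and Singh distinguish the ambiguity caused by the choice of units from the ambiguity that further experiments can remove. Once the dynamics must be deterministic, some ambiguity belongs to neither kind. The following quantity measures it.

**Definition 1.** The *resolution* $\rho(d,\gamma)$ is the infimum of those $\epsilon$ for which some algorithm, using finitely many deterministic environments, $\epsilon$-identifies the reward.

If even one state-action pair per environment may have arbitrary transition probabilities, the corresponding infimum is zero: run the second stage of the algorithm of [2] on one state at a time. Our main result describes what happens otherwise.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge3$ and $\gamma\in(0,1)$, the following hold.*

1. *If $d\ge200H\ln H$, then $\ \dfrac1{600H^3\ln^2(4H)}\le\rho(d,\gamma)\le\dfrac C{H^3}$.*
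2. *If $d\le H\le\dfrac{d^2}{C\ln^4d}$, then $\ \dfrac1{8H}\le\rho(d,\gamma)\le\dfrac{C\ln^2d}H$.*
3. *If $H\ge10d^2$, then $\ \dfrac1{8d}\le\rho(d,\gamma)\le\dfrac{C\ln^2d}d$.*

The theorem combines Theorems 3, 4 and 5 below. The table in the introduction follows by substituting $H=d^\alpha$.

To see where the regimes come from, imagine comparing two prizes. The experimenter can vary their relative delay and the period with which each recurs. These are three integer parameters, each with about $H$ useful settings, which explains the cube. When $H\ge d$, there are too few states to delay a prize for long, and a blind spot of width about $1/H$ opens next to zero. When $H\ge10d^2$, a prize collected once is negligible beside the same prize collected on any cycle, and a blind spot of width about $1/d$ opens.

## 4. Deterministic Experimenter Setting: Lower Bounds

For $r\in(0,1)$, let $R_r=(1,r,0,\dots,0)$, which is canonical. We call states 1 and 2 the *prizes*. We first list all values of $r$ at which behavior can change. With the convention $\gamma^\infty=0$, let

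$$\mathcal T=\left\{\gamma^j\,\frac{1-\gamma^a}{1-\gamma^b}\ :\ j\in\mathbb Z,\ |j|\le d,\quad a,b\in\{1,\dots,2d\}\cup\{\infty\}\right\}.$$

**Lemma 1.** *Let $I\subset(0,1)$ be an open interval disjoint from $\mathcal T$. In every deterministic environment $E$, the set $\mathrm{OPT}(E,R_r)$ is the same for all $r\in I$. Consequently $\rho(d,\gamma)\ge|I|/2$.*

*Proof.* Fix a map $f$ and states $u,v$. By Theorem 1, it suffices to show that the sign of $V(u)-V(v)$ is constant on $I$.

Both $V(1)$ and $V(2)$ are positive. If the orbit of a state first meets a prize at time $T$, then $T\le d$, and the state's value is $\gamma^T$ times the value of that prize. If the orbit meets no prize, the value is zero. So the sign does not depend on $r$ unless the two orbits first meet different prizes. In that case $V(u)-V(v)$ is a nonzero constant times $\gamma^jV(1)-V(2)$, for some $|j|\le d$. This expression is affine in $r$, so it suffices to show that its zeros in $(0,1)$ lie in $\mathcal T$.

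Suppose then that $V(2)=\gamma^jV(1)$. If the orbit of state 1 next meets a prize after $k\le d$ steps, then $V(1)$ equals $1+\gamma^kV(1)$ or $1+\gamma^kV(2)$. If it meets no further prize, then $V(1)=1$. Hence

$$1=(1-\gamma^b)V(1)\qquad\text{for some }b\in\{k,\ k+j,\ \infty\}.$$

The same argument at state 2, with some $l\le d$ in place of $k$, gives

$$r=(1-\gamma^a)V(2)\qquad\text{for some }a\in\{l,\ l-j,\ \infty\}.$$

The left sides and both values are positive, so $a,b\ge1$. Dividing the two equations gives $r=\gamma^j(1-\gamma^a)/(1-\gamma^b)\in\mathcal T$.

Finally, agents with rewards $R_r$ and $R_{r'}$, for $r,r'\in I$, may answer every experiment identically. The output then has error at least $|r-r'|/2$ for one of them. ∎

The same argument applies when only trajectories are observed. It also shows that a randomized algorithm makes an error of at least $|r-r'|/2$ with probability at least $1/2$ on one of the two rewards.

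For example, take $\gamma=1/2$. If $a\le b$, the ratio $(1-\gamma^a)/(1-\gamma^b)$ lies in $[1/2,2/3]\cup[3/4,1]$. If $a>b$, half of the ratio lies in the same set. So $\mathcal T$ misses $(2/3,3/4)$, and $\rho(d,1/2)\ge1/24$ for every $d$.

**Theorem 3.** *Let $d\ge3$.*

- *(a) For every $\gamma$, $\ \rho(d,\gamma)\ge1/(600H^3\ln^2(4H))$.*
- *(b) If $H\ge d$, then $\rho(d,\gamma)\ge1/(8H)$.*
- *(c) If $H\ge10d^2$, then $\rho(d,\gamma)\ge1/(8d)$.*

*Proof.* (a) Let $K=\lceil6H\ln(4H)\rceil\le7H\ln(4H)$. Let $\Lambda$ be the union of the $K^2$ arithmetic progressions

$$\ln\frac{1-\gamma^a}{1-\gamma^b}+\mathbb Z\ln\gamma,\qquad a,b\in\{1,\dots,K-1\}\cup\{\infty\}.$$

Each progression meets $(-1/H,0)$ at most once, and those with $a=b$ do not meet it. So $(-1/H,0)$ contains an open interval $J$ of length $\ell=1/(HK^2)$ that avoids $\Lambda$.

Take an element of $\mathcal T$, and replace $a$ or $b$ by $\infty$ whenever it is at least $K$. The two replacements act in opposite directions, so the logarithm of the element moves by at most

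$$-\ln(1-\gamma^K)\le2(4H)^{-6}\le\frac1{392H^5}\le\frac\ell4,$$

where we used $\ln^2(4H)\le2H^2$. After the replacement, the logarithm lies in $\Lambda$. Hence the open middle half of $J$ contains no logarithm of an element of $\mathcal T$. Its image under the exponential has length at least $\ell/(2e)$. Lemma 1 gives $\rho\ge\ell/(4e)$, and $4e\cdot49<600$.

(b) Every element of $\mathcal T$ is at least $\gamma^d(1-\gamma)$, and $\gamma^d\ge(1-1/d)^d\ge1/4$. Apply Lemma 1 to $(0,1/(4H))$.

(c) Here $\gamma^d\ge1-d/H\ge29/30$. Elements of $\mathcal T$ with $b=\infty$ and $a<\infty$ are at most $\gamma^{-d}\cdot2d/H<0.21/d$. Elements with $b<\infty$ are at least $\gamma^d(1-\gamma)/(1-\gamma^{2d})\ge\gamma^d/(2d)>0.48/d$. Those with $a=b=\infty$ are at least $29/30$. Apply Lemma 1 to $(0.21/d,\ 0.48/d)$. ∎

Together, the three parts show that $\rho(d,\gamma)\ge1/(600d^3\ln^2(4d))$ for *every* $\gamma$. For large $d$, Theorem 2 gives $\rho=O(\ln^3d/d^3)$ at $H=d/(200\ln d)$. The most favorable discount factor thus yields resolution $d^{-3}$, up to logarithms.

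## 5. Deterministic Experimenter Setting: Upper Bounds

The rewards $R_r$ are convenient because their zero states can be used to build corridors. For a general reward, every corridor carries an unknown reward of its own, which may swamp the difference being measured. The main task of this section is to cancel that contribution.

### 5.1 Exhaustive Identification Algorithm

The algorithm presents each of the $d^{2d}$ deterministic two-action environments once. It returns any non-constant canonical reward under which all the observed policies are optimal. The canonical form of the true reward is one such candidate.

For the analysis, let $R$ be the true reward in canonical form, and let $R'$ be the output. Put

$$x=\frac{R+R'}2,\qquad y=\frac{R-R'}2,\qquad p(s)=(x(s),y(s))\in[0,1]\times[-\tfrac12,\tfrac12].$$

We use the maximum norm on $\mathbb R^2$. Since every environment is tried, the environments used in the analysis may depend on $R$ and $R'$.

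A **race** consists of a map $f:S\to S$ and two starting states $u,v$ such that some state $o$ lies on neither orbit. Its **margin** is

$$\Delta=(\Delta_x,\Delta_y)=\sum_{i\ge0}\gamma^i\big(p(f^i(u))-p(f^i(v))\big).$$

Given a slope $\lambda\in[-1,1]$, we write $z=y-\lambda x$ and $\Delta_z=\Delta_y-\lambda\Delta_x$.

**Lemma 2.**

- *(a) Every race satisfies $|\Delta_y|\le|\Delta_x|$, and hence $|\Delta_z|\le2|\Delta_x|$.*
- *(b) For all states $s,t$, we have $|y(s)-y(t)|\le|x(s)-x(t)|$. There are states with $p(s_{\min})=(0,0)$ and $p(s_{\max})=(1,0)$.*
- *(c) If $z(s)$, $z(s_{\min})$ and $z(s_{\max})$ are all within $\beta$ of one number, then $|R(s)-R'(s)|\le4\beta$.*

*Proof.* (a) Let both actions follow $f$, except at $o$, where they lead to $u$ and $v$. The observed choice at $o$ is optimal under both $R$ and $R'$. So $\Delta_x+\Delta_y$ and $\Delta_x-\Delta_y$ are both nonnegative or both nonpositive.

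(b) Apply (a) to the identity map. It follows that a minimizer of $x$ minimizes both $R=x+y$ and $R'=x-y$. The same holds for a maximizer.

(c) We have $y(s)=z(s)-x(s)z(s_{\max})-(1-x(s))z(s_{\min})$, so $|y(s)|\le2\beta$. ∎

### 5.2 Measuring with Time

A measurement needs corridors that behave as though their reward were constant, and a fine set of ratios against which to compare.

**Definition 2.** An *$(m,g,\eta)$-filler* consists of a point $c\in\mathbb R^2$ and $m$ disjoint *blocks*, each an ordered list of $g$ distinct states, with the following property. In any nonempty list of distinct blocks, one can reverse some of the blocks other than the first so that the concatenation $w_0,w_1,\dots$ satisfies

$$\Big\|\sum_i\gamma^i(p(w_i)-c)\Big\|\le\eta.$$

For $q\in(0,1)$ and an integer $n\ge1$, define the **ruler**

$$\Theta(q,n)=\left\{q^j\,\frac{1-q^a}{1-q^b}\ :\ j\in\{1,\dots,n\},\ a\in\{0,\dots,n\},\ b\in\{1,\dots,n\}\cup\{\infty\}\right\}.$$

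It is *$\delta$-dense* if every point of $[0,1]$ is within $\delta$ of one of its elements.

**Lemma 3.** *Fix a state $s$ and a state $o\notin\{s,s_{\min},s_{\max}\}$. Suppose that some $(4n+1,g,\eta)$-filler avoids $s,s_{\min},s_{\max}$ and $o$, and that $\Theta(\gamma^g,n)$ is $\delta$-dense with $\delta\le1$. Then $|R(s)-R'(s)|\le8\delta+64\eta$.*

*Proof.* Let $q=\gamma^g$. Take two blocks $B_u,B_v$ with first states $u,v$, named so that $|x(v)-\frac12|\ge|x(u)-\frac12|$. Choose $s^*\in\{s_{\min},s_{\max}\}$ to maximize $|x(s^*)-x(v)|$. This distance is at least $1/2$, and it is at least $|x(t)-x(u)|$ for every state $t$. Put

$$\lambda=\frac{y(s^*)-y(v)}{x(s^*)-x(v)}.$$

Then $|\lambda|\le1$ by Lemma 2(b), and $z(s^*)=z(v)$.

Fix $t\in\{s,s_{\min},s_{\max},v\}\setminus\{s^*\}$, and let

$$\tau=\frac{x(t)-x(u)}{x(s^*)-x(v)}\in[-1,1].$$

Choose $j,a,b$ giving a ruler element within $\delta$ of $|\tau|$. Order the numbers $j$ and $j+a$ as $k_1,k_2$ so that

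$$\theta=\frac{q^{k_1}-q^{k_2}}{1-q^b}\qquad\text{satisfies}\qquad|\tau+\theta|\le\delta.$$

In particular, $|\theta|\le2$.

We now build a race. The first orbit begins with a path of $k_1$ blocks, starting with $B_u$. The second begins with a path of $k_2$ other blocks. Both paths lead into a common ending made of further blocks:

- If $b<\infty$, the ending is a cycle of $b$ blocks starting with $B_v$.
- If $b=\infty$, it is $B_v$ followed by a cycle of $n$ more blocks.

At most $4n+1$ blocks are used. Orient the blocks of each path and each cycle as in Definition 2. Finally, put $t$ in the position of $u$, and put $s^*$ in the position of $v$. No state occupies two positions and $o$ is unused, so this is a race.

Subtracting $c$ from every $p(w)$ leaves the margin unchanged. After doing so, consider the blocks as they were before the two substitutions. Each initial path contributes at most $\eta$ in norm. The ending enters the margin with weight $q^{k_1}-q^{k_2}$, whose absolute value is at most $1-q^n$. If $b<\infty$, the ending contributes at most $|\theta|\eta\le2\eta$. If $b=\infty$, it contributes at most $(1-q^n)\big(\eta+\eta/(1-q^n)\big)\le2\eta$. Accounting for the substitutions, we obtain

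$$\Delta=p(t)-p(u)+\theta\big(p(s^*)-p(v)\big)+\xi,\qquad\|\xi\|\le4\eta.$$

Thus $|\Delta_x|\le\delta+4\eta$, while $\Delta_z$ is within $8\eta$ of $z(t)-z(u)$. Lemma 2(a) gives

$$|z(t)-z(u)|\le2\delta+16\eta.$$

This also holds for $t=s^*$, because $z(s^*)=z(v)$. Lemma 2(c) finishes the proof. ∎

The next lemma, proved in Appendix A, says how fine the ruler is. In its first part, each of the three parameters corrects the error left by the previous one.

**Lemma 4.** *Let $q=e^{-h}$ with $h>0$.*

- *(a) If $h\le1/10$ and $n\ge(4/h)\ln(1/h)$, then $\Theta(q,n)$ is $7h^3$-dense.*
- *(b) If $n\ge15$ and $nh\le1/4$, then $\Theta(q,n)$ is $(7/n)$-dense.*
- *(c) If, in addition to the conditions of (b), $n^2h\ge15$, then $\Theta(q,n)$ is $h$-dense.*

### 5.3 Short Horizons

When states are plentiful there are two cases. If most states have nearly the same reward, they already form a filler. If not, their differences are large enough to cancel one another to very high precision. The second case is the following lemma, proved in Appendix B.

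**Lemma 5.** *Let $H\ge32$ and $d\ge200H\ln H$. If no interval of length $H^{-4}$ contains $x(w)$ for more than $d/2$ states $w$, then $\|R-R'\|_\infty\le8H\gamma^{d/50}$.*

**Theorem 4.** *Let $H\ge32$ and $d\ge200H\ln H$. On every non-constant reward, the exhaustive algorithm has error at most $128H^{-3}$. If no interval of length $2H^{-4}$ contains the canonical rewards of more than $d/2$ states, its error is at most $8H\gamma^{d/50}$.*

*Proof.* By Lemma 2(b), $|R(s)-R(t)|\le2|x(s)-x(t)|$. The second claim therefore follows from Lemma 5. Since $\gamma^{d/50}\le H^{-4}$, the first claim also follows whenever that lemma applies.

Otherwise, more than $d/2$ states have $x$-values in one interval of length $H^{-4}$. By Lemma 2(b), their points $p(w)$ are within $H^{-4}$ of one another. Let $n=\lceil4H\ln H\rceil$, so that $4n+5\le d/2$. After excluding any four states, we can take $4n+1$ of these states as blocks of length one, with $c$ equal to one of their points. This is a filler with $\eta=H\cdot H^{-4}$.

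By Lemma 4(a) with $h=\ln(1/\gamma)$, the ruler $\Theta(\gamma,n)$ is $8H^{-3}$-dense. Lemma 3 now bounds the error at every state by $128H^{-3}$. ∎

This gives the upper bound in the first part of Theorem 2. For $H<32$, that bound follows from $\rho\le1$.

### 5.4 Long Horizons

When $H\ge d$, discounting is too slow for the cancellation in Lemma 5. Instead we group states into short blocks with almost equal undiscounted sums, and reverse some blocks to cancel the first-order effect of discounting. Set

$$k=\lceil8\log_2d\rceil,\qquad n=\lfloor d/(10k^2)\rfloor.$$

**Lemma 6.** *Let $H\ge d$ and $n\ge15$. Any set of at most four states is avoided by some $(4n+1,g,\eta)$-filler with $1\le g\le k$ and $\eta=d^{-2}+2k^2/H$.*

The proof is in Appendix C.

**Theorem 5.** *Let $H\ge d$ and $n\ge15$. On every non-constant reward, the exhaustive algorithm has error $O(\ln^2d/d)$. If also $H\le n^2/15$, its error is $O(\ln^2d/H)$. The implied constants are absolute.*

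*Proof.* Fix a state $s$ and a spare state $o$, and take the filler of Lemma 6 that avoids $s,s_{\min},s_{\max},o$. Write $\gamma^g=e^{-h}$. Then $1/H\le h\le2k/H$, so $nh\le1/4$.

Lemma 4(b) gives $\delta=7/n=O(k^2/d)$, and we also have $\eta=O(k^2/d)$. If $H\le n^2/15$, then $n^2h\ge15$, and Lemma 4(c) gives $\delta=h\le2k/H$. In that case $H\le d^2$, so $\eta\le3k^2/H$. Lemma 3 proves both claims. ∎

The condition $n\ge15$ fails for only finitely many $d$, which are absorbed by enlarging $C$. This completes the proof of Theorem 2.

## 6. Maze Experimenter Setting

In the mazes of [2], the states are the cells of a grid, and the experimenter places walls between adjacent cells. The agent may move to an adjacent cell or stay where it is, and a blocked move leaves it in place. Mazes are deterministic, so Theorem 3 applies to them. It applies in particular to the two-prize comparison that motivates the simulations in [2].

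For unrestricted rewards, mazes fare much worse. Our races force the agent through states that it dislikes, whereas an agent in a maze can decline to move.

**Theorem 6.** *Consider a grid with two non-adjacent cells, and any discount factor. No algorithm that uses only mazes $\epsilon$-identifies the reward for any $\epsilon<1$.*

*Proof.* Let $u,v$ be non-adjacent, and fix $r\in(\epsilon,1)$. Consider the two canonical rewards that equal 1 outside $\{u,v\}$ and have $(R(u),R(v))$ equal to $(0,r)$ or $(r,0)$.

In every maze and under both rewards, the optimal value is $H$ outside $\{u,v\}$, because the agent may stay. It is less than $H$ at $u$ and $v$. The optimal actions are therefore exactly those that end outside $\{u,v\}$. The one exception is when $u$ or $v$ is walled in, and then all actions there coincide.

So the two agents can behave identically in every maze. The canonical form of the resulting output vanishes at some cell, and at that cell one of the two rewards is at least $r$. ∎

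## 7. Conclusions

Random transitions are necessary for the identification guarantee of [2]. With deterministic dynamics and a fixed discount factor, the worst-case error has a positive floor that no number of experiments or states removes. We determined the resolution up to a squared logarithm in three regimes, and found that it changes direction repeatedly as the agent becomes more patient.

We have not closed the logarithmic gaps. Nor have we determined the resolution inside the two transition windows, where $H$ is within polylogarithmic factors of $d$ or of $d^2$. Our upper bounds concern the information available from deterministic environments, and we have not tried to minimize the number of experiments needed to extract it.

## Appendix A. Proof of Lemma 4

Fix $\tau\in[0,1]$.

**Part (a).** If $\tau\le h^3$, take $a=0$. Otherwise, choose the parameters in three steps.

First, let $j$ be the least integer with $q^j\le q\tau$. Then $j\ge1$, and

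$$\beta_1:=1-q^j/\tau\in[1-q,\ 1-q^2)\subset[h/2,\ 2h].$$

Second, let $b$ be the largest integer with $q^b\ge\beta_1/q$. Since $\beta_1/q<q$, we have $b\ge1$, and maximality gives $q^b<\beta_1/q^2$. Put $\beta_2=(q^b-\beta_1)/(1-\beta_1)$, so that $1-q^b=(1-\beta_1)(1-\beta_2)$. Then

$$\frac{h^2}2\le\beta_1(e^h-1)\le\beta_2\le\frac{2h(e^{2h}-1)}{1-2h}\le6h^2.$$

Third, let $a$ be the least integer with $q^a\le\beta_2$. Then $a\ge1$ and $q^a>q\beta_2$. We obtain

$$\left|q^j\frac{1-q^a}{1-q^b}-\tau\right|=\tau\,\frac{\beta_2-q^a}{1-\beta_2}\le\frac{h\beta_2}{1-\beta_2}\le7h^3.$$

Finally, $q^j>q^2h^3$, $q^b\ge h/2$ and $q^a>qh^2/2$. All three are at least $h^4$, so $j,a,b\le(4/h)\ln(1/h)\le n$.

**Part (b).** Let $\phi(t)=1-e^{-ht}$. This function is concave, and on $[0,n]$ its derivative lies in $[3h/4,\,h]$. Also $q\ge3/4$.

Put $b_0=\lfloor n/4\rfloor\ge n/5$, so that $\phi(n)/\phi(b_0)\ge3$. As $a$ runs from 0 to $n$, the ruler elements $\theta_a=q\phi(a)/\phi(b_0)$ increase from 0 to at least $9/4$. Each step is at most $4/(3b_0)\le7/n$, which proves the claim.

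**Part (c).** If $\tau\le q\phi(n)$, take $j=1$ and $b=\infty$. The elements $q\phi(a)$ increase from 0 to $q\phi(n)$ in steps of at most $h$, so one of them is within $h$ of $\tau$.

Otherwise $\tau>9nh/16>7/n$. By the step bound in part (b), the least $a$ with $\theta_a\ge\tau$ has $\theta_a<2\tau$. Keep this $a$, and increase $b$ from $b_0$ to $n$. The value $q\phi(a)/\phi(b)$ falls by a factor of at least 3, so it drops below $\tau$. By concavity, each step divides it by at most $1+1/b_0\le1+5/n$. Hence some $b\le n$ satisfies

$$\tau\le q\,\frac{\phi(a)}{\phi(b)}\le\Big(1+\frac5n\Big)\tau.$$

Keep this $b$, and increase $j$ from 1 to $n$. Since $q^{-(n-1)}\ge1+(n-1)h\ge1+14/n$, the value $q^j\phi(a)/\phi(b)$ drops below $\tau$. The first value below $\tau$ is at least $q\tau$, and so is within $h$ of $\tau$. ∎

## Appendix B. Proof of Lemma 5

Fix a state $s$, and two further states $o,o'$ outside $\{s,s_{\min},s_{\max}\}$. Let

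$$n=\lceil4H\ln H\rceil,\qquad N=\left\lfloor\frac{\lfloor d/2\rfloor-5}{10}\right\rfloor.$$

Then $n\le d/50+1$ and $N\ge d/20-2$. Since $d\ge300$, it follows that $N-n\ge d/50$.

**Choosing pairs.** Sort the states by $x$, and pair rank $i$ with rank $i+\lfloor d/2\rfloor$ for $1\le i\le\lfloor d/2\rfloor$. By hypothesis, the difference of $x$ within each pair lies in $(H^{-4},1]$. Discard the at most five pairs that meet $\{s,s_{\min},s_{\max},o,o'\}$.

Because $H\ge32$, the five intervals $[\kappa,H\kappa/2]$ with $\kappa=H^{-4}(H/2)^i$, $0\le i\le4$, cover $(H^{-4},1]$. So some $2N$ remaining pairs have their differences in one such interval, where $H^{-4}\le\kappa\le1$.

For an ordered pair $(w,w')$, write $D=p(w)-p(w')$ and $D_z=D_y-\lambda D_x$. The slope $D_y/D_x$ does not depend on the order, and it lies in $[-1,1]$ by Lemma 2(b). Choose $\lambda$ to be a median slope, so that $N$ of our pairs have slope at least $\lambda$ and the other $N$ have slope at most $\lambda$. Order the former so that $D_x>0$, and the latter so that $D_x<0$. Every pair then has $D_z\ge0$.

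**Building a race.** Fix $t\in\{s,s_{\max}\}$ with $t\ne s_{\min}$. Order the pair $\{t,s_{\min}\}$ so that its difference $D^*$ has $D^*_z=|z(t)|$.

We will choose a sequence of $N$ disjoint pairs with differences $D^0,\dots,D^{N-1}$, where $D^n=D^*$ and all the others come from our $2N$ pairs. Their first members form one path and their second members form another. Both paths end at $o'$, which is absorbing. This is a race with margin $\Delta=\sum_{i<N}\gamma^iD^i$. Whichever pairs we choose,

$$\Delta_z\ge\gamma^n|z(t)|.$$

**Cancelling $\Delta_x$.** Set $Y_0=\gamma^nD^*_x$. At each step $i\ne n$, choose an unused pair with $D^i_xY_i\le0$, and set $Y_{i+1}=(Y_i+D^i_x)/\gamma$. Such a pair exists because there are $N$ pairs of each sign. At step $n$, set $Y_{n+1}=Y_n/\gamma$. By construction, $\Delta_x=\gamma^NY_N$.

Let $M$ be either $\gamma H\kappa$ or $H\kappa$. If $i\ne n$ and $|Y_i|\le M$, then

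$$|Y_i+D^i_x|\le\max\{M-\kappa,\ H\kappa/2\}\le\gamma M,$$

using $M\le H\kappa$ and $\gamma^2\ge1/2$. So $|Y_{i+1}|\le M$.

Initially $|Y_0|\le\gamma^n\le H^{-4}\le\gamma H\kappa$. It follows in turn that $|Y_n|\le\gamma H\kappa$, that $|Y_{n+1}|\le H\kappa$, and that $|Y_N|\le H\kappa\le H$.

Lemma 2(a) now gives $\gamma^n|z(t)|\le2H\gamma^N$, and hence $|z(t)|\le2H\gamma^{d/50}$. Since $z(s_{\min})=0$, Lemma 2(c) gives $|R(s)-R'(s)|\le8H\gamma^{d/50}$. ∎

## Appendix C. Proof of Lemma 6

We use the sunflower lemma of Erdős and Rado [5]: *any family of more than $k!\,(m-1)^k$ distinct sets of size $k$ contains $m$ sets whose pairwise intersections all equal one common set, called the kernel.*

**Finding the blocks.** Consider the $k$-subsets of the states that are not excluded. The sum of $p$ over such a subset lies in a fixed square of side $k$. Divide that square into $k^2d^6\le d^8\le2^k$ cells of side $d^{-3}$. Since $n\ge15$ implies $d>20$, some cell contains the sums of at least

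$$2^{-k}\binom{d-4}k\ge\Big(\frac{d-4}{2k}\Big)^k>\Big(\frac{2d}{5k}\Big)^k\ge(4nk)^k\ge k!\,(4n)^k$$

subsets. Among these, take a sunflower of $4n+1$ sets and remove its kernel. What remains is $4n+1$ disjoint sets of a common size $g\in\{1,\dots,k\}$, whose sums are within $d^{-3}$ of one another.

Order each set arbitrarily to make it a block, and let $c$ be the mean of $p$ over one block. For any block $(w_0,\dots,w_{g-1})$, the vectors $b_i=p(w_i)-c$ satisfy

$$\|b_i\|\le1,\qquad\Big\|\sum_ib_i\Big\|\le d^{-3}.$$

**Reversing one block.** The discounted sum of the $b_i$ is $U+W$ in the forward order and $U-W$ in the reverse order, where

$$U=\sum_i\frac{\gamma^i+\gamma^{g-1-i}}2\,b_i,\qquad W=\sum_i\frac{\gamma^i-\gamma^{g-1-i}}2\,b_i.$$

Any two numbers in $[\gamma^g,1]$ differ by at most $g/H$. This gives $\|W\|\le g^2/(2H)$, and also

$$0\le\frac{\gamma^i+\gamma^{g-1-i}}2-\gamma^{(g-1)/2}=\frac12\big(\gamma^{i/2}-\gamma^{(g-1-i)/2}\big)^2\le\frac{g^2}{2H^2}.$$

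Therefore $\|U\|\le d^{-3}+g^3/(2H^2)$.

**Orienting a list.** Take a list of $l$ distinct blocks, and note that $lg\le d\le H$. Let $U_j,W_j$ be the vectors above for the $j$th block, $0\le j<l$. With orientations $\sigma_j\in\{\pm1\}$, the sum in Definition 2 equals $\sum_j\gamma^{gj}(U_j+\sigma_jW_j)$.

The polytope

$$\Big\{\sigma\in[-1,1]^l:\ \sum_j\sigma_j\gamma^{gj}W_j=0\Big\}$$

contains the origin and is cut out of the cube by two linear equations. It therefore has a vertex with at most two coordinates strictly between $-1$ and $1$. Rounding those coordinates to the nearest sign gives $\|\sum_j\sigma_j\gamma^{gj}W_j\|\le g^2/H$. Negating all the signs if necessary, we may assume that the first block is not reversed. The whole sum then has norm at most

$$l\Big(d^{-3}+\frac{g^3}{2H^2}\Big)+\frac{g^2}H\le d^{-2}+\frac{2k^2}H.\qquad∎$$
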